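# An exact error floor for stable TAP solutions in extensive-rank matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard, Krzakala, Mézard and Zdeborová derived mean-field (TAP) equations for extensive-rank matrix factorization and denoising from a high-temperature expansion. They conjectured that keeping all orders makes these equations exact. We exhibit an obstruction in the simplest case, a Gaussian Wishart matrix of aspect ratio $\alpha$ in Gaussian noise of variance $\Delta$. It is present exactly when

$$\alpha>1,\qquad \Delta<(\alpha^{1/4}-1)(\alpha^{1/4}+1)^3 .$$

In this region the optimal denoiser violates the denoising TAP equations of every order, taken with a uniform variance parameter, by an amount bounded below independently of the order. We also determine the smallest asymptotic error of a stable solution, over all free entropies of TAP form. It is given by an isotonic regression of the Hilbert transform of the observed spectrum, and its ratio to the optimal error approaches 3 at low noise and low rank. For square products of two Gaussian factors, minimizers of the TAP free entropy obey a similar floor, which exceeds the optimal error even in part of the overcomplete regime.

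## 1 Introduction

### 1.1 Motivation

In many finite-rank inference problems, the posterior mean is a stationary point of a TAP free entropy. The authors of [MKMZ] extended this approach to extensive rank through the Plefka–Georges–Yedidia (PGY) expansion [Ple, GY]. They computed its first orders and checked them against the optimal denoiser of a Wishart matrix at small $\alpha$. They conjectured that the complete expansion is exact, and proposed to resum it.

They also observed that at $\alpha=5$ and low noise, order 3 performs worse than order 2. This could be an artefact of truncation, or a sign that the approach has a limit. We show that there is a limit, and we compute it. The proofs do not require the higher-order terms. They use the way the data enter the free entropy, which is the same at every order.

### 1.2 Setting of the problem

For $m\times m$ matrices we write $\langle A,B\rangle=m^{-1}\mathrm{Tr}(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$. Scalar functions act on symmetric matrices through their eigenvalues.

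**Model (symmetric denoising).** We observe

$$Y=S+\sqrt\Delta\,Z,\qquad \Delta>0,$$

where $Z$ is a GOE matrix with off-diagonal variance $1/m$. The symmetric signal $S$ is independent of $Z$. As $m\to\infty$, its spectral distribution converges in probability to a deterministic law, and its operator norm is below a constant with probability tending to one. The signal is *invariant* if its law is unchanged by orthogonal conjugation.

The main example is the *Wishart signal*

$$S=\alpha^{-1/2}\,(XX^\top/n-I),\qquad X\in\mathbb R^{m\times n},\quad m/n\to\alpha>0 .$$

The entries of $X$ are i.i.d., centered, of variance one and with finite fourth moment, so the assumptions above hold [BS]. The *Gaussian setting* is the case of Gaussian entries. Our matrices $Y$ and $g$ are those of [MKMZ] divided by $\sqrt m$.

**The limiting spectrum –** The spectral distribution of $Y$ converges in probability to the free convolution of that of $S$ with a semicircle of variance $\Delta$ [Pas, AGZ]. By [Bia], this law has a continuous density $\rho$. Its Stieltjes transform $G(w)=\int\rho(y)\,dy/(w-y)$ extends to a bounded continuous function on the closed upper half-plane. On the real axis we write

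$$G(y)=\tfrac12\,\xi(y)-i\pi\rho(y),$$

and we call $\xi$ the *score*.

**Estimators –** As in [MKMZ], an estimator is written $\hat S=Y-\Delta g$. Its error is

$$\mathrm{MSE}(g)=\mathbb E\|\hat S-S\|^2=\mathbb E\|\sqrt\Delta Z-\Delta g\|^2 .$$

The rotationally invariant estimator (RIE) of [BABP] is $g=\xi(Y)$. Its limiting error is

$$\mathcal E_{\rm RIE}=\Delta-\Delta^2\int\xi^2\rho .$$

In the Gaussian setting this is the Bayes-optimal error [MKMZ, PBM]. We use that fact only to interpret the results.

### 1.3 The form of the TAP free entropy

The denoising expansion of [MKMZ] has two order parameters per entry. They are the mean $g_{\mu\nu}$ and the variance parameter $r_{\mu\nu}$ of a field conjugate to the signal. For a Gaussian channel, eliminating the Lagrange multipliers gives

$$\frac2\alpha\,\Phi^{\rm TAP}_Y(g,r)=\Gamma(g,r)-\langle Y,g\rangle , \tag{1}$$

where **$\Gamma$ does not depend on $Y$**. The equation for $g$ is thus $Y=\nabla_g\Gamma$. At order 3, up to a function of $r$,

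$$\Gamma=\frac{1+\Delta}{2}\|g\|^2+\frac{\sqrt\alpha}{3}\langle g,g^2\rangle .$$

The form (1) persists at every order for which the expansion is defined. To see this, let $t$ collect the constrained statistics and let $\bar t$ be their prescribed means. Let $W(\eta)$ be the unnormalized free entropy at coupling $\eta$, minus its value at $\eta=0$. The Legendre transform gives the identity of formal series

$$W=\ln\mathbb E_0\exp\big(-\eta H_{\rm eff}-\nabla_{\bar t}W\cdot(t-\bar t)\big).$$

Here $H_{\rm eff}$ is the polynomial interaction of [MKMZ]. Under $\mathbb E_0$ the conjugate field is Gaussian, with moments polynomial in $(g,r)$. Since $\mathbb E_0(t-\bar t)=0$, the identity determines each order from the lower ones. By induction, each order is a polynomial in $(g,r)$, free of $Y$, of degree bounded independently of $m$.

Up to order 2, (1) is strictly convex in $g$. A solution followed from there remains a local minimum in $g$ until its Hessian becomes singular. This motivates the notion of stability used below.

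### 1.4 Related works

**Extensive-rank denoising –** Semerjian [Sem] showed that polynomials in $Y$ of growing degree approach the RIE. The TAP equations go in the opposite direction, since they express $Y$ in terms of $g$. Our reduction of entrywise polynomials to spectral ones by group averaging follows [Sem].

Barbier, Camilli, Ko and Okajima [BCKO] proved that the Gaussian formulas fail for discrete priors at low noise. That mechanism is absent for Gaussian priors. We know of no earlier lower bound for the PGY approach in the Gaussian setting that is uniform in the order.

**Barriers for convex methods –** Celentano and Montanari [CM] related the suboptimality of convex penalties in linear regression to a lack of log-concavity. See [TYR] for rotationally invariant designs. Feng, Kao, Xu and Samworth [FKXS] found the best convex regression loss by projecting a classical score onto monotone functions. Result 1 is a matrix analogue of that projection.

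Our low-noise limit is the risk curve of eigenvalue soft thresholding, studied by Donoho and Gavish [DG]. The new point is that this curve limits stable TAP solutions of every order.

**Multivalued functionals –** Kozik, Ferrero and Georges [KFG] found a related failure of a Legendre transform, the Luttinger–Ward functional of Hubbard-like models.

### 1.5 Organization of the paper and main results

- Section 2 computes the smallest error $\mathcal E_{\rm TAP}$ of a stable solution (Result 1). The lower bound holds for arbitrary $\Gamma$ if the signal is invariant, and for arbitrary signals if $\Gamma$ is invariant. Result 2 gives a corresponding gap for variational upper bounds on the free entropy.
- Section 3 locates the region where $\mathcal E_{\rm TAP}>\mathcal E_{\rm RIE}$ for Wishart signals, and measures the gap (Results 3 and 4). Result 5 shows that in the same region the optimal estimator fails to solve the equations, with no stability assumption. Result 6 treats square non-symmetric products.

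## 2 The error floor for stable solutions

### 2.1 Statement

We call an estimator $g=g(Y)$ *stable* if it satisfies at least one of the following hypotheses.

- **H.1 (global minimum).** The signal is invariant, and almost surely $g$ minimizes $\Gamma_m-\langle Y,\cdot\rangle$. Here $\Gamma_m\not\equiv+\infty$ is any deterministic function with values in $\mathbb R\cup\{+\infty\}$.
- **H.2 (almost positive susceptibility).** The signal is invariant, the map $Y\mapsto g(Y)$ is $C^1$, and $\mathbb E\,\mathrm{Tr}\,J_-=o(m^2)$. Here $J_-\succeq0$ is the negative part of the symmetrized Jacobian $\partial g/\partial Y$.
- **H.3 (few unstable directions).** The function $\Gamma_m$ is invariant under orthogonal conjugation, and may be chosen after seeing the data. The point $g$ is critical for $\Gamma_m-\langle Y,\cdot\rangle$ restricted to the orbit $\{OgO^\top\}$. The Hessian on this orbit has $o(m^2)$ negative eigenvalues, in probability.

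In H.1, the parameters $r$ may be fixed, or eliminated as functions of $g$ by any rule. The value $+\infty$ can impose a zero diagonal or restrict $g$ to a chosen basin. H.3 includes every local minimum of an invariant functional, for instance the order-3 functional on traceless matrices used in [MKMZ].

Let $\xi^\uparrow$ be the projection of $\xi$ in $L^2(\rho)$ onto the cone of nondecreasing functions.

**Result 1 (Error floor).** *Every stable estimator satisfies*

$$\liminf_{m\to\infty}\mathrm{MSE}(g)\ \ge\ \mathcal E_{\rm TAP}:=\Delta-\Delta^2\int(\xi^\uparrow)^2\rho
=\mathcal E_{\rm RIE}+\Delta^2\int(\xi-\xi^\uparrow)^2\rho . \tag{2}$$

*The value $\mathcal E_{\rm TAP}$ is attained by a minimizer of $\Gamma_m-\langle Y,\cdot\rangle$ for a suitable convex invariant $\Gamma_m$.*

The second equality in (2) is Pythagoras' identity for a cone. The idea of the proof is that stability forces the eigenvalues of $g$ to be ordered like those of $Y$.

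### 2.2 The noise in the eigenbasis of the data

Let $y_1<\dots<y_m$ be the eigenvalues of $Y$, which are almost surely distinct, and let $e_i$ be the eigenvectors. Set

$$z_i=\Delta^{-1/2}\,e_i^\top Ze_i,\qquad |z_i|\le B:=\Delta^{-1/2}\|Z\|_{\rm op}.$$

All moments of $B$ are bounded uniformly in $m$. We identify vectors of $\mathbb R^m$ with step functions in $L^2(0,1)$, and denote by $\Pi$ the projection onto nondecreasing functions. If $g=\sum_i v_ie_ie_i^\top$, then

$$\|\hat S-S\|^2=\Delta\|Z\|^2-\Delta^2\big(2\langle v,z\rangle-\|v\|^2\big). \tag{3}$$

**Lemma 1.** *For every bounded, almost everywhere continuous $h$,*

$$\frac1m\sum_i z_i\,h(y_i)\longrightarrow\int h\,\xi\,\rho\quad\text{in }L^1. \tag{4}$$

*Moreover, $\limsup\mathbb E\|\Pi z\|^2\le\int(\xi^\uparrow)^2\rho$.*

*Proof.* Let $R=(w-Y)^{-1}$ with $w\notin\mathbb R$. Conditionally on $S$, Gaussian integration by parts gives

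$$\mathbb E_Z\,\frac1m\mathrm{Tr}(ZR)=\frac{\sqrt\Delta}{m^2}\,\mathbb E_Z\big[(\mathrm{Tr}R)^2+\mathrm{Tr}R^2\big].$$

The conditional variance of $m^{-1}\mathrm{Tr}(ZR)$ is $O(m^{-2})$ by the Gaussian Poincaré inequality. Hence $m^{-1}\sum_iz_i/(w-y_i)\to G(w)^2$ in probability.

The function $G^2$ is continuous up to the real axis and vanishes at infinity. Its imaginary part on the axis is $-\pi\xi\rho$. Therefore

$$G(w)^2=\int\frac{\xi(y)\rho(y)}{w-y}\,dy. \tag{5}$$

Resolvent functions span a dense subspace of $C_0(\mathbb R)$. Since $|z_i|\le B$ and the limiting spectrum has a density, (4) follows by approximation.

Let $\zeta$ be $\xi$ composed with the quantile function of $\rho$, so that $\|\Pi\zeta\|^2=\int(\xi^\uparrow)^2\rho$. Applying (4) to indicators of half-lines gives

$$\varepsilon_m:=\sup_{u\in[0,1]}\Big|\int_0^u(z-\zeta)\Big|\to0\quad\text{in probability}.$$

The convergence is uniform because these primitives are $(B+\|\xi\|_\infty)$-Lipschitz. The function $\Pi z$ is monotone and bounded by $B$, so integration by parts gives $|\langle\Pi z,z-\zeta\rangle|\le3B\varepsilon_m$. Thus

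$$\|\Pi z\|^2=2\langle\Pi z,z\rangle-\|\Pi z\|^2\le\|\Pi\zeta\|^2+6B\varepsilon_m .$$

The last term tends to zero in expectation. ∎

The next lemma allows a small proportion of pairs to be out of order.

**Lemma 2.** *Let $v\in\mathbb R^m$ be random with $\sup_m\mathbb E\|v\|^2<\infty$. Suppose that for every $\epsilon>0$,*

$$m^{-2}\,\#\{i<j:\ v_i-v_j>\epsilon\}\to0\quad\text{in probability}. \tag{6}$$

*Then $\limsup\mathbb E\big[2\langle v,z\rangle-\|v\|^2\big]\le\int(\xi^\uparrow)^2\rho$.*

*Proof.* Let $v^\#$ be the nondecreasing rearrangement of $v$. It has the same norm, and $2\langle v^\#,z\rangle-\|v^\#\|^2\le\|\Pi z\|^2$. It therefore suffices to show that $\mathbb E[B\,\|v-v^\#\|_{L^1}]\to0$.

Let $2d_t$ be the number of indices at which the sets $\{v>t\}$ and $\{v^\#>t\}$ differ. Then

$$\|v-v^\#\|_{L^1}=\frac2m\int d_t\,dt,\qquad \frac{d_t}{m}\le\frac{\|v\|^2}{t^2}.$$

At least $d_t^2$ pairs $i<j$ satisfy $v_i>t\ge v_j$. For fixed $T$ and $\epsilon$, this gives

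$$\int_{-T}^Td_t^2\,dt\le\epsilon m^2+2T\,\#\{i<j:v_i-v_j>\epsilon\}.$$

By (6) and Cauchy–Schwarz, the range $|t|\le T$ contributes $o(1)$ to $\|v-v^\#\|_{L^1}$, in probability. The remaining range contributes at most $4\|v\|^2/T$. So $B\|v-v^\#\|_{L^1}\to0$ in probability. This quantity is bounded in $L^{3/2}$, so its expectation also tends to zero. ∎

### 2.3 Proof of Result 1

We may assume that $\mathbb E\|g\|^2$ is bounded, by passing to a subsequence with bounded error. By (3) and Lemma 2, it is enough to find an estimator that is no worse than $g$, is diagonal in the basis $(e_i)$, and satisfies (6).

**Averaging –** Under H.1 or H.2, define

$$\bar g(Y)=\int O^\top g(OYO^\top)\,O\;dO ,$$

where $dO$ is the Haar measure. The pair $(S,Z)$ is jointly invariant, so Jensen's inequality gives $\mathrm{MSE}(\bar g)\le\mathrm{MSE}(g)$.

The map $\bar g$ is *equivariant*, meaning that $\bar g(OYO^\top)=O\bar g(Y)O^\top$. In particular $\bar g(Y)$ commutes with each reflection $e_i\mapsto-e_i$. It is therefore diagonal, and we call its entries $v_i$.

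**Under H.1 –** Adding the minimality inequalities at $Y$ and $Y'$ gives

$$\langle g(Y)-g(Y'),\,Y-Y'\rangle\ge0 .$$

On almost every orbit this inequality passes to $\bar g$. Let $Y'$ be obtained from $Y$ by exchanging $e_i$ and $e_j$. We get $(v_i-v_j)(y_i-y_j)\ge0$, so $v$ is nondecreasing.

**Under H.2 –** The trace of the negative part is convex, so the Jacobian $\bar J$ of $\bar g$ also satisfies $\mathbb E\,\mathrm{Tr}\bar J_-=o(m^2)$. Differentiating the equivariance relation shows that $e_ie_j^\top+e_je_i^\top$ is an eigenvector of $\bar J$, with eigenvalue $(v_i-v_j)/(y_i-y_j)$. These eigenvectors are orthogonal. Hence

$$\sum_{i<j}(v_i-v_j)_+\le2\|Y\|_{\rm op}\,\mathrm{Tr}\bar J_- ,$$

which implies (6).

**Under H.3 –** Only the term $-\langle Y,\cdot\rangle$ varies along the orbit. Criticality means $[Y,g]=0$, so $g$ itself is diagonal, with entries $v_i$. For antisymmetric $A$,

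$$-\langle Y,e^Age^{-A}\rangle=-\langle Y,g\rangle+\frac1m\sum_{i<j}A_{ij}^2\,(y_i-y_j)(v_i-v_j)+O(A^3).$$

The number of negative directions is therefore the number of pairs $i<j$ with $v_i>v_j$. This gives (6).

**Attainment –** Extend $\xi^\uparrow$ to a bounded nondecreasing function on $\mathbb R$, and let $U$ be a primitive. The function $\Psi(Y)=m^{-1}\mathrm{Tr}\,U(Y)$ is convex and invariant, and $\xi^\uparrow(Y)$ is a subgradient at $Y$. So $\xi^\uparrow(Y)$ minimizes $\Psi^*-\langle Y,\cdot\rangle$, where $\Psi^*$ is the convex conjugate. By (3) and (4), its error converges to $\mathcal E_{\rm TAP}$. ∎

**Disconnected spectra –** In a gap $(c,d)$ of the support of $\rho$, the function $G$ is real and strictly decreasing. Hence $\xi(c)>\xi(d)$. By continuity, $\mathcal E_{\rm TAP}>\mathcal E_{\rm RIE}$ for every signal whose noisy spectrum is disconnected.

### 2.4 The free entropy

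Let $\Phi_Y$ be the true free entropy, that is, $(nm)^{-1}$ times the log-density of $Y$.

**Result 2 (Variational bounds).** *In the Gaussian setting, let*

$$\Phi^{\rm var}_Y=\frac{m}{2n}\,\inf_g\big\{\Gamma_m(g)-\langle Y,g\rangle\big\}$$

*with $\Gamma_m$ as in H.1. If $\Phi^{\rm var}_Y\ge\Phi_Y$ for every $Y$, then*

$$\liminf_{m\to\infty}\mathbb E\big[\Phi^{\rm var}_Y-\Phi_Y\big]\ge\frac{\alpha}{4\Delta}\,(\mathcal E_{\rm TAP}-\mathcal E_{\rm RIE}).$$

This applies in particular when $\Gamma_m$ is the exact, non-perturbative Legendre transform of the free entropy.

*Proof.* Put $\ell=(2n/m)\Phi_Y$. Then $\ell+\|Y\|^2/(2\Delta)$ is convex, and $-\nabla\ell=g^\star:=\mathbb E[Z|Y]/\sqrt\Delta$. By equivariance, $g^\star$ is diagonal with entries $v=\mathbb E[z|Y]$. Let $D$ be the diagonal matrix with entries $\Delta(\Pi v-v)$. Convexity gives

$$\ell(Y+D)\ge\ell(Y)-\langle g^\star,D\rangle-\frac{\|D\|^2}{2\Delta}=\ell(Y)+\frac\Delta2\|v-\Pi v\|^2 .$$

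Let $\bar\ell$ be the average of $(2n/m)\Phi^{\rm var}_Y$ over conjugations. It is concave and invariant, and $\bar\ell\ge\ell$. Let $-w$ be a supergradient of $\bar\ell$ at $Y$. Exchanging two eigenvectors shows that the diagonal of $w$ in the basis $(e_i)$ is nondecreasing. The projection property then gives $\langle w,D\rangle\ge0$. Therefore

$$\bar\ell(Y)\ge\bar\ell(Y+D)\ge\ell(Y)+\frac\Delta2\big(\|v\|^2-\|\Pi v\|^2\big).$$

The posterior mean is at least as good as the RIE, so $\liminf\mathbb E\|v\|^2\ge\int\xi^2\rho$. Jensen's inequality gives $\mathbb E\|\Pi v\|^2\le\mathbb E\|\Pi z\|^2$. Lemma 1 and (2) conclude the proof. ∎

## 3 The critical line in Wishart denoising

### 3.1 Location of the line

Define

$$V=\mathbb E\,\mathrm{Var}\big(y\mid\xi(y)\big),\qquad y\sim\rho .$$

This is the error made in reconstructing an eigenvalue from its score.

**Result 3 (Critical line).** *For a Wishart signal, the following are equivalent:*

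1. $\mathcal E_{\rm TAP}>\mathcal E_{\rm RIE}$;
2. $V>0$;
3. $\alpha>1$ *and* $\Delta<\Delta_\star(\alpha):=(\alpha^{1/4}-1)(\alpha^{1/4}+1)^3$.

For the value $\alpha=5$ simulated in [MKMZ], $\Delta_\star\approx7.70$.

*Proof.* Write $a=\sqrt\alpha$. Adding the $R$-transforms of the signal and the noise gives the cubic equation

$$w=\frac1G+\Delta G+\frac{G}{1-aG}. \tag{7}$$

**A rational parametrization –** Suppose that $\rho(y)>0$, so that $G(y)$ is not real, and set $\sigma=|1-aG|^{-2}$. The imaginary part of (7) gives $|G|^2=1/(\sigma+\Delta)$. Expanding $|1-aG|^2$, and then taking the real part of (7), gives

$$\xi=\chi(\sigma):=\frac1a\Big(1-\frac1\sigma+\frac{\alpha}{\sigma+\Delta}\Big),\qquad
y=y(\sigma):=\Delta\chi(\sigma)+\frac{\sigma-1}{a}. \tag{8}$$

Since $G$ is not real, $\sigma$ belongs to

$$\mathcal D=\{\sigma>0:\ \chi(\sigma)^2(\sigma+\Delta)<4\}.$$

Conversely, let $\sigma\in\mathcal D$. Reversing the calculation gives a root of (7) at $w=y(\sigma)$ with negative imaginary part. We check that this root is $G(y(\sigma))$.

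For $\mathrm{Im}\,w>0$, equation (7) has no real root. As $w\to i\infty$, its roots behave as $1/w$, $1/a-1/(\alpha w)$ and $w/\Delta$. So exactly one root lies in the lower half-plane, and it is $G(w)$. Continuity of the roots proves the claim.

Thus $\sigma\mapsto y(\sigma)$ is a bijection from $\mathcal D$ onto $\{\rho>0\}$. In particular, the law of $\xi(y)$ under $\rho$ has no atoms.

**The right endpoint –** The condition defining $\mathcal D$ says that $1$, $a|G|$ and $|1-aG|$ are the sides of a nondegenerate triangle:

$$\Big|1-\frac a{\sqrt{\sigma+\Delta}}\Big|<\frac1{\sqrt\sigma}<1+\frac a{\sqrt{\sigma+\Delta}} . \tag{9}$$

Let $\sigma_+$ be the unique solution of

$$\frac a{\sqrt{\sigma+\Delta}}+\frac1{\sqrt\sigma}=1. \tag{10}$$

Then $\mathcal D\subset(0,\sigma_+)$, and $\mathcal D$ contains an interval ending at $\sigma_+$.

**Monotonicity –** We have $a\chi'(\sigma)=\sigma^{-2}-\alpha(\sigma+\Delta)^{-2}$. If $\alpha\le1$, then $\chi$ increases everywhere. If $\alpha>1$, it increases from $-\infty$ until $\sigma_\star=\Delta/(a-1)$, and decreases afterwards.

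At $\sigma_\star$, the left side of (10) equals $(\sqrt a+1)\sqrt{(a-1)/\Delta}$. Hence $\sigma_+>\sigma_\star$ exactly when

$$\Delta<(a-1)(\sqrt a+1)^2=\Delta_\star(\alpha).$$

Suppose condition 3 fails. Then $\chi(\sigma)$ and $y(\sigma)$ both increase strictly on $(0,\sigma_+)$. So $\xi$ is strictly increasing on $\{\rho>0\}$, and conditions 1 and 2 fail.

Suppose condition 3 holds, and take $\sigma\in\mathcal D$ with $\sigma>\sigma_\star$. There is a unique $\sigma'<\sigma_\star$ with $\chi(\sigma')=\chi(\sigma)$. It also lies in $\mathcal D$, since $\chi(\sigma')^2(\sigma'+\Delta)\le\chi(\sigma)^2(\sigma+\Delta)<4$.

Let $\sigma$ vary over a small interval, chosen so that neither $\sigma$ nor $\sigma'$ meets the finitely many critical points of $y(\cdot)$. We obtain two disjoint intervals of $\{\rho>0\}$ that $\xi$ maps diffeomorphically onto the same interval. This gives conditions 1 and 2. ∎

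**A closed equation above the line –** Solving the first relation in (8) for $\sigma$ is a quadratic problem. When condition 3 fails, its increasing branch gives an explicit equation $Y=T(g)$ that is asymptotically satisfied by the RIE. At small $\alpha$,

$$T(g)=(1+\Delta)g+\sqrt\alpha\,\Big(g^2-\frac1{1+\Delta}\Big)+O(\alpha),$$

in agreement with the order-3 equation of [MKMZ]. For $\alpha>1$, the function $T$ has a square-root branch point at $\chi(\sigma_\star)$. The spectrum of $g$ reaches this point at $\Delta=\Delta_\star$.

### 3.2 The size of the gap

**Result 4 (Two limits).** *Consider a Wishart signal.*

*(i) Fix $\alpha>1$ and set $\kappa=1-1/\alpha$. As $\Delta\to0$, we have $\mathcal E_{\rm RIE}/\Delta\to1-\kappa^2$ and*

$$\frac{\mathcal E_{\rm TAP}}{\Delta}\to1-\kappa^2+\min_{t\ge0}\Big\{\frac{t^2}{\alpha}+\int(x-t)_+^2\,\frac{\sqrt{(4\kappa-x^2)_+}}{2\pi}\,dx\Big\}.$$

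*In particular, $\lim_{\alpha\to\infty}\lim_{\Delta\to0}\mathcal E_{\rm TAP}/\mathcal E_{\rm RIE}=3$.*

*(ii) Fix $\theta>1$ and set $\Delta=\alpha/\theta^2$. As $\alpha\to\infty$,*

$$\mathcal E_{\rm TAP}-\mathcal E_{\rm RIE}\to\frac{4(\theta-1)^2}{\theta^4}.$$

The proof is in Appendix A. At $\theta=2$ the gap in (ii) is $1/4$, on a scale where the zero estimator has error 1.

### 3.3 Removing the stability assumption

Result 1 leaves open that the optimal estimator is a saddle point with extensively many unstable directions. We now show that, below the line, it does not solve the equations even approximately.

**Result 5 (Residual of the equations).** *Consider a Wishart signal and fix any integer $k\ge1$. In (i) and (ii), let $g$ be an estimator with $\|g-\xi(Y)\|\to0$ in probability.*

*(i) Let $P$ be a real polynomial of degree at most $k$, whose coefficients may depend arbitrarily on the data. Then $\|Y-P(g)\|^2\ge V-o(1)$ in probability.*

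*(ii) In the Gaussian setting, suppose $g$ is equivariant. Let $F_m$ be a polynomial map of degree at most $k$ in the entries of a symmetric matrix, with symmetric values. Its coefficients may depend on $m$ and on the eigenvalues of $Y$. Then*

$$\liminf_{m\to\infty}\mathbb E\|Y-F_m(g)\|^2\ge V .$$

*This also holds if only the off-diagonal entries of the residual are counted.*

*(iii) In the Gaussian setting, let $g$ be any estimator. Let $F_m$ be deterministic and $L$-Lipschitz on a deterministic set containing the values of $g$. If $\mathbb E\|Y-F_m(g)\|^2\to0$, then*

$$\liminf_{m\to\infty}\mathbb E\|g-\xi(Y)\|^2\ge\frac{V}{2L^2}.$$

By Section 1.3, part (ii) applies to the PGY equations of every order with a uniform parameter $r$, which may depend on the spectrum. One may take for $g$ either the RIE or the estimator $g^\star$ of the exact posterior mean, since the two agree asymptotically.

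The bound does not depend on $k$. In this precise sense, the all-orders conjecture fails for denoising when $\alpha>1$ and $\Delta<\Delta_\star(\alpha)$. Part (iii) also excludes every resummation into uniformly Lipschitz equations.

The constant $V$ in (i) and (ii) is the best possible as $k\to\infty$, because polynomials in $\xi$ approximate $\mathbb E[y|\xi]$ in $L^2(\rho)$.

*Proof of (i).* Choose $K$ such that $\|Y\|_{\rm op}\le K$ with probability tending to one. Clip $P$ to $[-K,K]$. This projects $P(g)$ onto a convex set containing $Y$, so the residual does not increase. The clipped function $\tilde P$ has total variation at most $2Kk$.

Divide $\mathbb R$ into $N$ intervals $I$, each of mass $1/N$ under the law of $\xi(y)$. This law has no atoms, and $\|f(A)-f(A')\|\le\mathrm{Lip}(f)\|A-A'\|$ for symmetric matrices. Approximating indicators by Lipschitz functions therefore gives

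$$\|\mathbf 1_I(g)-\mathbf 1_I(\xi(Y))\|\to0,\qquad m^{-1}\mathrm{Tr}\,\mathbf 1_I(g)\to1/N .$$

Let $s$ be constant on each interval, equal to one of the values of $\tilde P$ there. The bound on the variation gives $\|\tilde P(g)-s(g)\|^2\le4K^2k/N+o(1)$. Hence

$$\|Y-P(g)\|\ge\|Y-s(\xi(Y))\|-2K\sqrt{k/N}-o(1).$$

The minimum of $\|Y-s(\xi(Y))\|^2$ over such step functions converges to the mean variance of $y$ given the interval containing $\xi(y)$. This is at least $V$. Now let $N\to\infty$.

*Proof of (ii).* Conditionally on the eigenvalues of $Y$, the pair $(Y,g)$ is invariant. By Jensen's inequality, we may replace $F_m$ by its average $\bar F_m$ over conjugations.

This average is an equivariant polynomial map of degree at most $k$. On a diagonal matrix with entries $v_i$, it is diagonal. Its $i$-th entry is one fixed polynomial in $v_i$ and the other entries, symmetric in the latter.

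Write this polynomial using the power sums $\sum_{j\ne i}v_j^l=\mathrm{Tr}\,g^l-v_i^l$. This shows that $\bar F_m(g)=P(g)$ with $\deg P\le k$. We conclude by (i) and Fatou's lemma.

For the off-diagonal statement, set the diagonal of $F_m$ to zero and use $m^{-1}\sum_\mu\mathbb EY_{\mu\mu}^2=O(1/m)$.

*Proof of (iii).* Divide the range of $\xi$ into intervals of length $\epsilon$, and group the eigenvalues of $Y$ by the interval containing their score. Form $Y'$ by permuting the eigenvectors uniformly within each group.

The eigenbasis is Haar distributed given the eigenvalues, so $Y'$ has the law of $Y$. By construction,

$$\|\xi(Y)-\xi(Y')\|\le\epsilon,\qquad\liminf_m\mathbb E\|Y-Y'\|^2\ge2V .$$

Apply the Lipschitz bound to $g(Y)$ and $g(Y')$. The triangle inequality gives

$$\sqrt{2V}\le L\Big(2\big(\mathbb E\|g-\xi(Y)\|^2\big)^{1/2}+\epsilon\Big)+o(1).$$

Letting $\epsilon\to0$ ends the proof. ∎

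### 3.4 Non-symmetric products

We finally consider the $FX$ model of [MKMZ] with a square product. Here $S=FX/\sqrt{nm}$, where $F\in\mathbb R^{m\times n}$ and $X\in\mathbb R^{n\times m}$ are independent standard Gaussian matrices. The noise $Z$ has i.i.d. $\mathcal N(0,1/m)$ entries.

Let $\rho$ be the limiting symmetrized density of the singular values of $Y$. Define $\xi$, $\mathcal E_{\rm RIE}$ and $\mathcal E_{\rm TAP}$ from $\rho$ as before. The optimal denoiser [TEKMZ] applies $\xi$ to the singular values.

**Result 6 (Square $FX$ model).** *Among minimizers of $\Gamma_m-\langle Y,\cdot\rangle$, with arbitrary deterministic $\Gamma_m$ as in H.1, the smallest asymptotic error is $\mathcal E_{\rm TAP}$. It exceeds $\mathcal E_{\rm RIE}$ exactly when $\alpha>\alpha_\star(\Delta)$, where*

$$\Delta=\frac{7u^2+2u-1}{(1-u)^4},\qquad\alpha_\star=\Delta u+\frac{u(1+u)}{(1-u)^2},\qquad\frac1{1+2\sqrt2}<u<1 .$$

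As $\Delta\to0$, $\alpha_\star\to(1+\sqrt2)/4\approx0.604$. The obstruction is thus present for some overcomplete products, which have full rank. The proof is in Appendix B.

## Conclusion and openings

Below the critical line, different eigenvalues of $Y$ share the same score. The conjugate field $g$ then ceases to be an adequate order parameter, and adding orders does not repair this. The obstruction is not computational, since the RIE is efficient. It suggests that an exact mean-field theory in this region should use a different order parameter, such as the denoised matrix itself.

Our results have the following limits.

- Outside the critical region, we show that some functional of TAP form is optimal. We do not prove that the PGY series converges there.
- We study the denoising equations and their solutions. We do not treat factorization solutions with nonzero factor means, or the Taylor expansion in $\sqrt\alpha$ of the denoiser as a function of $Y$.
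- The exact line for non-square products, and the floor for non-Gaussian channels, remain open.

## Appendix A. Proof of Result 4

Set $x=\sqrt\Delta\,\xi$. By (2), the gap $\mathcal E_{\rm TAP}-\mathcal E_{\rm RIE}$ equals $\Delta$ times the squared distance from $x$ to the nondecreasing functions. From $|G|^2=1/(\sigma+\Delta)$ and (8), wherever $\chi'>0$ we have

$$\rho\,dy=\frac1{2\pi}\sqrt{\frac{4\Delta}{\sigma+\Delta}-x^2}\ \Big(1+\frac1{a\Delta\chi'(\sigma)}\Big)\,dx. \tag{11}$$

We also use the following fact. Suppose that $x$ is nondecreasing on a lower band and equals a constant $c$ on an upper band of mass $q$. Then its squared distance to the cone is

$$\min_{t\ge c}\Big\{q(t-c)^2+\int_{\rm lower}(x-t)_+^2\,\rho\Big\}. \tag{12}$$

Indeed, any nondecreasing function is at most some value $t$ on the lower band and at least $t$ on the upper band. Given $t$, the best choices are $\min(x,t)$ and $\max(c,t)$.

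**Low noise –** The condition $\sigma\in\mathcal D$ reads

$$|\sigma+\Delta+\alpha-1-\Delta/\sigma|<2a\sqrt{\sigma+\Delta}.$$

Fix a small $c_0>0$, depending on $\alpha$. If $\sigma\le c_0$ and $\Delta\to0$, this condition first forces $\sigma=O(\Delta)$, and then $\Delta/\sigma\to\alpha-1$.

On this lower band, $\Delta/(\sigma+\Delta)\to\kappa$ and $\Delta\chi'\to+\infty$. Every value $|x|<2\sqrt\kappa$ is eventually attained, because $\sqrt\Delta\,\chi(\Delta s)$ tends to $-\infty$ for $s<1/(\alpha-1)$ and to $+\infty$ for $s>1/(\alpha-1)$. By (11), the law of $x$ on this band converges to the density $\sqrt{(4\kappa-x^2)_+}/2\pi$. This density has mass $\kappa$ and second moment $\kappa^2$.

The rest of the spectrum has $\sigma>c_0$. It lies to the right by (8), and there $|x|\le2\sqrt{\Delta/c_0}\to0$. The distance to a cone is continuous, so (12) with $c=0$ and $q=1/\alpha$ gives both limits in (i).

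As $\alpha\to\infty$, the minimum in (i) is equivalent to $4/\alpha$. The choice $t=2$ gives the upper bound, and for $t\le2-\epsilon$ the integral stays bounded away from zero. Since $1-\kappa^2\sim2/\alpha$, the ratio tends to 3.

**Low rank –** Let $\Delta=\alpha/\theta^2$ and $\alpha\to\infty$. By (9), the set $\mathcal D$ splits into two bands.

- On the lower band, $\sigma$ stays bounded away from $0$ and $\infty$, and $1/\sigma=1+\theta^2-\theta x+o(1)$. By (11), $x$ increases with $y$ and its law tends to the standard semicircle. Also $|x|\le2$ and $y/\sqrt\Delta=x+o(1)$.
- On the upper band, $\sigma\to\infty$, so (9) forces $(\sigma+\Delta)/\alpha\to1$. Hence $x\to2/\theta$ and $y/\sqrt\Delta\to\theta+1/\theta>2$, uniformly.

We have $\int y\rho=0$, and (5) gives $\int\xi\rho=0$. Therefore $\int\sigma\rho=1$ by (8). The lower band contributes, in the limit,

$$\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi\,(1+\theta^2-\theta x)}\,dx=\theta^{-2}.$$

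On the upper band $\sigma\sim\alpha(1-\theta^{-2})$, so this band has mass $q\sim1/\alpha$. Replacing $x$ by $2/\theta$ there changes the distance to the cone by $o(\alpha^{-1/2})$.

As before, the minimizer in (12) tends to 2. The gap is thus equivalent to $\Delta\alpha^{-1}(2-2/\theta)^2$, which proves (ii). ∎

## Appendix B. Proof of Result 6

**The floor –** Average $g$ over the action $Y\mapsto OYO'^\top$. The average is diagonal in the singular vectors of $Y$, with entries $v_i$. As under H.1, exchanging two singular values shows that $v$ is nondecreasing. Changing the sign of one left singular vector shows that $v_i\ge0$. The odd extension of $v$ to the $2m$ points $\pm y_i$ is therefore nondecreasing.

These points are the eigenvalues of the block matrix

$$\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

Let $R$ be its resolvent and $\mathcal Z$ the corresponding block noise. Integration by parts gives

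$$\mathbb E_Z\,\frac1{2m}\mathrm{Tr}(\mathcal ZR)=\frac{\sqrt\Delta}{m^2}\,\mathbb E_Z\big[\mathrm{Tr}R_{11}\,\mathrm{Tr}R_{22}\big]+O(1/m).$$

Both diagonal blocks have trace $\frac12\mathrm{Tr}R$, so the limit is again $\sqrt\Delta\,G^2$. The proof of Lemma 1 and identity (3) now apply to $\mathcal Y$, and they give the lower bound.

The function $\xi^\uparrow$ is odd, by uniqueness of the projection. The bound is attained as in Section 2.3, with $\Psi(Y)=(2m)^{-1}\mathrm{Tr}\,U(\mathcal Y)$.

**The line –** The limiting spectrum of $SS^\top$ is the free multiplicative convolution of two Marchenko–Pastur laws, of ratios $\alpha$ and 1. Equivalently, the symmetrized singular value law of $S$ has $R$-transform $G/(1-\alpha G^2)$. Adding square Gaussian noise convolves this law freely with a semicircle [BG, DS]. Thus

$$w=\frac1G+\Delta G+\frac G{1-\alpha G^2}.$$

As for (7), exactly one root lies in the lower half-plane when $\mathrm{Im}\,w>0$. Indeed, the four roots behave as $1/w$, $\pm1/a-1/(2\alpha w)$ and $w/\Delta$ as $w\to i\infty$.

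Put $u=\alpha|G|^2$ and $\phi(u)=u(1+u)/(\alpha-\Delta u)$, for $0<u<\alpha/\Delta$. Taking imaginary and real parts gives

$$|1-\alpha G^2|^2=\phi(u),\qquad\alpha\xi^2=(1+u)^2-\phi(u),\qquad y=\xi\,\big(\Delta+1/\phi(u)\big).$$

The set $\{y>0:\rho(y)>0\}$ is parametrized bijectively by those $u$ with $0<\alpha\xi^2<4u$. This condition reads

$$(1-u)^2<\phi(u)<(1+u)^2 .$$

The left endpoint $u_-$ of this set is the unique solution in $(0,1)$ of

$$\alpha=\Delta u+\frac{u(1+u)}{(1-u)^2}. \tag{13}$$

The function

$$\frac{\phi'(u)}{1+u}=\frac{1+2u}{(1+u)(\alpha-\Delta u)}+\frac{\Delta u}{(\alpha-\Delta u)^2}$$

is increasing. Hence $(1+u)^2-\phi(u)$ increases on an initial interval, possibly empty, and then decreases to $-\infty$. There are two cases.

- Suppose $\phi'(u_-)\ge2(1+u_-)$. Then $\xi$ and $y$ both decrease with $u$ on the admissible set. So $\xi$ is positive and increasing for $y>0$, and there is no gap.
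- Suppose $\phi'(u_-)<2(1+u_-)$. Each $u$ slightly above $u_-$ has a partner $u'>u$ with the same value of $\xi$. The partner is admissible, since $\alpha\xi^2<4u<4u'$. So $\xi$ is not monotone, and the gap is positive.

Using (13), the condition $\phi'(u_-)<2(1+u_-)$ becomes

$$\Delta<\frac{7u_-^2+2u_--1}{(1-u_-)^4}.$$

The right side is nonpositive for $u_-\le1/(1+2\sqrt2)$, and then increases from $0$ to $\infty$. For fixed $\Delta$, the endpoint $u_-$ increases with $\alpha$ by (13). This gives the stated curve. ∎
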